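# On Chaos and Phase Diffusion in Lie-Bracket Averaging for a Class of Hybrid Dynamical Systems with Applications to Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lie-bracket averaging transfers the stability of a compact set from an average hybrid system to a highly oscillatory one, but it does not describe the long-term motion near that set. For smooth differential equations, an exponentially stable limit cycle of the average gives an invariant torus. We show that state-triggered jumps produce chaos instead. We consider hybrid systems with smooth data, one dither phase of period $\varepsilon^2$, and jumps that do not depend on the dither. The average is assumed to have an exponentially stable limit cycle with transversal jumps, and three generic nondegeneracy conditions are imposed. Then, for *every* sufficiently small $\varepsilon$, almost all solutions starting near a given flow point of the cycle share one ergodic measure. One Lyapunov exponent grows like $\frac12\log(1/\varepsilon)$ per jump. The others are determined in the limit by the zeros of an explicit linear system, and not by the Floquet multipliers. The jump times obey a functional central limit theorem, with a variance per cycle of order $\varepsilon^3$ whose leading coefficient we compute. We also show that order $\varepsilon^{3/2}$ is the best accuracy of approximations that are uniformly Lipschitz in the initial state. The results are applied to switched extremum seeking and to a reset system.

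## 1 Introduction

Averaging is the main tool for analyzing extremum seeking (ES) and vibrational controllers [8, 18, 19]. First-order averaging has been extended to hybrid dynamical systems (HDS) and supports a large family of hybrid ES algorithms [17, 21]. Abdelgalil and Poveda [1] developed the second-order, or Lie-bracket, version. They proved closeness of solutions on compact time domains and practical stability of compact sets, and later used these tools for model-free global stabilization [2]. Higher-order averaging for nonsmooth flows is studied in [3].

For smooth ordinary differential equations (ODEs), the theory gives two further conclusions. First, averaging can be continued to any order [18, Sec. 2.9]. Second, an exponentially stable limit cycle of the average persists as an attracting invariant torus [12, Ch. VII], so nearby solutions keep a bounded time lag forever. A high-order theory for HDS has to decide whether these conclusions survive jumps. We show that both fail generically within the class of [1], and we determine what replaces them.

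Our results concern smooth systems with one fast phase, near an exponentially stable cycle of the average with transversal jumps, under the generic conditions of Assumption 3. The contributions are the following.

(a) First, we show that uniformly Lipschitz approximations stop at order $\varepsilon^{3/2}$. The term of this order is a bracket between the jump map and the oscillatory vector field, multiplied by a scalar that records where the dither first touches the jump set.

(b) Next, for every sufficiently small *fixed* $\varepsilon$, we prove that almost all nearby solutions have the same statistics, with exponential mixing and a positive Lyapunov exponent. We find the asymptotics of the whole Lyapunov spectrum.

(c) We then prove that the jump times diffuse like a Brownian motion. Two copies of the system, driven by the same dither and free of noise, therefore drift apart without bound.

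(d) Finally, we apply the results to an ES law with hysteresis, and to a reset system whose average cycle is dead-beat but which has two positive exponents.

Several earlier works contain related mechanisms. The square-root singularity at a grazing contact is due to Nordmark [16]. Small-scale chaos caused by sampling or parasitic dynamics in sliding systems appears in [10, 20]. Wang and Young [22] obtain strange attractors from kicked limit cycles for positive-measure sets of parameters, whereas here no frequency has to be excluded. Strong expansion of a phase is known to give Markov limits [7] and approximate or finite-time mixing [4, 9]. Our proofs borrow standard pairs [5], the Lasota–Yorke inequality [15], the comparison of nearby leaves [6], and the perturbative viewpoint of [14]. We give the ergodic argument in full, because our return maps have unbounded derivatives, need not be invertible, and may have several unstable directions.

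Section 2 collects preliminaries and Section 3 gives a motivational example. The main results are in Section 4, the applications in Section 5, and the proofs in Section 6. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb T=\mathbb R/\mathbb Z$, and "smooth" means $C^\infty$. The Jacobian of $f$ is $\partial f$, and $\|\psi\|_{\rm Lip}$ is the sum of the supremum norm and the Lipschitz constant of $\psi$. A matrix is *Schur* if its eigenvalues lie in the open unit disc. The letter $c$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, do not depend on $\varepsilon$.

### 2.2 Hybrid Dynamical Systems

**Model.** We use the framework of [11]. A solution $x(t,j)$ flows in a set $C$ and jumps from a set $D$, where $t$ is time and $j$ counts jumps. Throughout,
$$C=\{x:h(x)\le0\},\qquad D=\{x:h(x)=0\}.$$
The state ranges over $\mathbb R^n$, or over finitely many copies of $\mathbb R^n$ if there is a logic mode. Solutions jump at their first contact with $D$. The $j$th jump occurs at time $t_j$ from the state $x_j^-=x(t_j,j-1)$.

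**Statistical notions.** A sequence is *equidistributed* for a probability measure $\mu$ if its empirical measures converge weakly to $\mu$. A random sequence $(k_j)$ is *strongly mixing at rate* $c\vartheta^m$ if
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le c\vartheta^m$$
whenever $A$ depends on $(k_j)_{j\le i}$ and $B$ depends on $(k_j)_{j>i+m}$.

We use the following case of the functional central limit theorem in [13]. Let $(X_i)$ be bounded, stationary and strongly mixing at an exponential rate, with $\Sigma^2=\sum_{i\in\mathbb Z}\mathrm{Cov}(X_0,X_i)>0$. Then the processes $a\mapsto m^{-1/2}\sum_{0\le i<am}(X_i-\mathbb EX_i)$, $a\in[0,1]$, converge in law to $\Sigma$ times a standard Brownian motion.

## 3 Motivational Example

Consider a vehicle with position $x\in\mathbb R^n$ that patrols between two sources located at $\pm e_1$. It measures the signals $J_z(x)=\frac12|x-ze_1|^2$, $z\in\{-1,1\}$, and seeks source $z$ with the bounded ES law of [19]:
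$$\dot x_i=\varepsilon^{-1}\sqrt{4\pi i}\,\cos\big(2\pi i\tau+J_z(x)\big),\quad i=1,\dots,n,\qquad \dot\tau=\varepsilon^{-2}.\tag{1}$$
The mode jumps to $z^+=-z$ when $J_{-z}-J_z$ reaches $2r$, where $r\in(0,1)$. Equivalently, $h=zx_1-r$.

The average flow is $\dot x=ze_1-x$. The average HDS has an exponentially stable cycle of period $2\log\frac{1+r}{1-r}$, and by [1] this cycle is practically stable as a set. One would expect the vehicle to keep a regular schedule.

The following informal argument shows why it does not. The dither moves the state by order $\varepsilon$, while the average advances only by order $\varepsilon^2$ per dither period. The first contact with $D$ therefore occurs near a crest of the dither, within a phase window of width $\sqrt\varepsilon$. The switch changes the dither waveform, so the position within this window shifts the center of oscillation by order $\varepsilon^{3/2}$. This shift changes the next arrival time by order $\varepsilon^{-1/2}$ dither periods. Each switch thus amplifies timing differences by a factor of order $\varepsilon^{-1/2}$.

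## 4 Chaos and Phase Diffusion for a Class of Hybrid Dynamical Systems

We consider the HDS
$$\begin{aligned}x\in C:&\quad \dot x=\varepsilon^{-1}\phi_1(x,\tau)+\phi_2(x,\tau),&&\dot\tau=\varepsilon^{-2},\\ x\in D:&\quad x^+=g(x),&&\tau^+=\tau,\end{aligned}\tag{2}$$
with $\tau(0,0)=0$. We write $\tau_j=t_j/\varepsilon^2$. This is a subclass of the systems in [1].

**Assumption 1.** The maps $\phi_1,\phi_2,g,h$ are smooth, $\phi_1$ and $\phi_2$ are 1-periodic in $\tau$, and $\int_0^1\phi_1(x,\tau)\,d\tau=0$. □

Let $u(x,\cdot)$ be the zero-mean primitive of $\phi_1(x,\cdot)$. The average HDS has data $(C,\bar f,D,g)$, where
$$\bar f(x)=\int_0^1\big(\phi_2+\partial_x\phi_1\,u\big)(x,\tau)\,d\tau .$$
Integration by parts shows that this is the Lie-bracket average of [1].

Suppose that $h(x)<0$ and that the trajectory of $\bar f$ from $x$ first meets $D$ transversally. We denote the arrival time by $T(x)$ and the arrival point by $\Pi(x)$. Both maps are smooth near such an $x$.

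**Assumption 2.** There is a sequence $y_j\in D$ of minimal period $q\ge1$ such that
$$\langle\nabla h(y_j),\bar f(y_j)\rangle>0,\qquad h(g(y_j))<0,\qquad \Pi(g(y_j))=y_{j+1}.$$
The matrix $M_q\cdots M_1$ is Schur, where $M_j$ is the derivative of $\Pi\circ g|_D$ at $y_j$. □

We fix a point $x^\circ\notin D$ of this cycle and index the cycle so that $\Pi(x^\circ)=y_1$. Near each $y_j$, a chart identifies $D$ with an open subset of $\mathbb R^d$, where $d=n-1$.

The displacement of the dither across $D$, in units of time, is
$$a(y,\tau)=\frac{\langle\nabla h(y),u(y,\tau)\rangle}{\langle\nabla h(y),\bar f(y)\rangle}.$$
When $a(y_j,\cdot)$ has a unique nondegenerate maximizer $\tau_j^*\in[0,1)$, we define
$$\nu_j=\sqrt{\frac{2}{|\partial_\tau^2a(y_j,\tau_j^*)|}},\qquad b_j=\nu_j\Big(\phi_1(g(y_j),\tau_j^*)-\partial g(y_j)\,\phi_1(y_j,\tau_j^*)\Big).\tag{3}$$
The vector $b_j$ measures the failure of the jump to commute with the oscillatory vector field. Set
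$$\alpha_j=\partial T(g(y_j))\,b_j,\qquad \beta_j=\partial\Pi(g(y_j))\,b_j,\qquad \ell_j=\partial(T\circ g|_D)(y_j).$$
These data define a periodic linear system with scalar input $s_j$ and scalar output $\bar\sigma_j$:
$$\bar\eta_{j+1}=M_j\bar\eta_j+\beta_js_j,\qquad \bar\sigma_j=\ell_j\bar\eta_j+\alpha_js_j.\tag{4}$$
If all $\alpha_j\neq0$, the *zeros* of (4) are the eigenvalues $\zeta_1,\dots,\zeta_d$, ordered by decreasing modulus, of
$$Z=Z_q\cdots Z_1,\qquad Z_j=M_j-\beta_j\ell_j/\alpha_j .$$

**Assumption 3.** The following holds:

(a) Each $a(y_j,\cdot)$ has a unique maximizer on $\mathbb T$, and it is nondegenerate.

(b) $\alpha_j\neq0$ for all $j$.

(c) No zero lies on the unit circle. □

**Remark 1.** These conditions are open, and they can be achieved by arbitrarily small perturbations of the data. Perturbing $\phi_1$ near $y_j$ gives (a). Perturbing it near $g(y_j)$ moves $b_j$ freely and gives (b). Scaling $\partial g(y_1)$ while holding $b_1$ fixed scales $Z$ and gives (c). In each case $\phi_2$ can be adjusted to preserve $\bar f$. For $n=1$, condition (c) is vacuous. □

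The first theorem identifies the term at which averaging stops. All proofs are given in Section 6.

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3(a) hold. There is a neighborhood $\mathcal U$ of $x^\circ$ such that, for all sufficiently small $\varepsilon$, every solution of (2) from $\mathcal U$ is complete and the following holds.*

*(a) There are numbers $s_j\in[0,1)$ such that, for all sufficiently large $j$,*
$$\tau_j=\tau_j^*-\sqrt\varepsilon\,\nu_js_j+O(\varepsilon)\pmod 1,\qquad t_{j+1}-t_j=T_j^\varepsilon+\varepsilon^{3/2}\bar\sigma_j+O(\varepsilon^2).$$
*Here $\bar\sigma_j$ is the output of (4) with $\bar\eta_1=0$. The sequence $T_j^\varepsilon=T(g(y_j))+O(\varepsilon)$ is $q$-periodic and independent of the solution.*

*(b) Let $b_1\ne0$, and let $t^\circ$ be the midpoint of the first two jump times of the average solution from $x^\circ$. The map $x(0,0)\mapsto x(t^\circ,1)$ can be approximated uniformly on $\mathcal U$, with error $O(\varepsilon^{3/2})$, by maps whose Lipschitz constants are bounded as $\varepsilon\to0$. Every such family of maps has error at least $\varepsilon^{3/2}/c$ for small $\varepsilon$.* □

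For ODEs, averaging provides uniformly Lipschitz approximations of every order. By part (b), no such refinement of [1] can go beyond order $3/2$.

To describe the long-term motion, let $N_j$ be the integer nearest to $\tau_j-\tau_j^*$. Then $k_j=N_{j+1}-N_j$ counts the dither periods between consecutive jumps. Let $\mathcal R_\varepsilon$ be the return map $(x_1^-,\tau_1)\mapsto(x_{q+1}^-,\tau_{q+1})$, with phases taken in $\mathbb T$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. There are a neighborhood $\mathcal U$ of $x^\circ$ and constants $\varepsilon^*,c>0$ and $\vartheta\in(0,1)$ such that, for every $\varepsilon\in(0,\varepsilon^*)$, the map $\mathcal R_\varepsilon$ has an ergodic invariant probability measure $\mu_\varepsilon$ with the following properties.*

*(a) For Lebesgue-almost every $x(0,0)\in\mathcal U$, the sequence $(x^-_{qm+1},\tau_{qm+1})_{m\ge0}$ is equidistributed for $\mu_\varepsilon$.*

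*(b) Under $\mu_\varepsilon$, the sequence $(k_j)$ is strongly mixing at rate $c\vartheta^m$. As $\varepsilon\to0$, the sequence $(s_j)$ converges in law to independent variables with density $2s$ on $[0,1]$.*

*(c) As $\varepsilon\to0$, the Lyapunov exponents $\chi_0\ge\dots\ge\chi_d$ of $(\mathcal R_\varepsilon,\mu_\varepsilon)$ satisfy*
$$\chi_0=\frac12\sum_{j=1}^q\log\frac{\mathrm e\,\alpha_j^2}{4\varepsilon}+o(1),\qquad \mathrm e^{\chi_i}\to|\zeta_i|\quad(1\le i\le d).$$
□

**Remark 2.** Part (c) resembles the root locus of a high-gain loop. The jump times close a loop around (4) with gain of order $\varepsilon^{-1/2}$. One pole tends to infinity and the others tend to the zeros. Each zero outside the unit disc gives an additional positive exponent. □

The fluctuations in Theorem 1 are small, but they accumulate. Let $p_j$ be the unique periodic sequence of row vectors satisfying $p_j=\ell_j+p_{j+1}M_j$, and set
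$$\gamma_j=\alpha_j+p_{j+1}\beta_j .$$
Thus $\gamma_j$ is the total delay that a unit input at step $j$ produces in (4).

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and let $\mathcal U$ be as in Theorem 2. For every sufficiently small $\varepsilon$ there are numbers $T_\varepsilon=\sum_{j=1}^qT(g(y_j))+O(\varepsilon)$ and $\Sigma_\varepsilon>0$ with the following property. If $x(0,0)$ has any probability density on $\mathcal U$, then, as $m\to\infty$,*
$$\left(\frac{t_{q\lfloor am\rfloor+1}-\lfloor am\rfloor T_\varepsilon}{\Sigma_\varepsilon\sqrt m}\right)_{a\in[0,1]}$$
*converges in law to a standard Brownian motion. Moreover,*
$$\lim_{\varepsilon\to0}\frac{\Sigma_\varepsilon^2}{\varepsilon^3}=\frac1{18}\sum_{j=1}^q\gamma_j^2>0.$$
□

Applying Theorem 3 to two solutions gives the following consequence.

**Corollary 1.** *In the setting of Theorem 3, let two copies of (2) share the same dither. Suppose that their initial states are independent and have densities on $\mathcal U$, however concentrated. Then the lag between their $(qm+1)$th jumps, divided by $\sqrt m$, converges in law to a centered normal variable with variance $2\Sigma_\varepsilon^2$.* □

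**Remark 3.** These results are consistent with [1], since practical stability of a set does not control the position along that set. Also, a first contact with $D$ is tangential only if $s_j=0$. Under Assumptions 1–3 this happens for a null set of initial states, so giving priority to jumps does not affect Theorems 2 and 3. □

## 5 Applications to Hybrid Model-Free and Reset Control

### 5.1 Switched Extremum Seeking with Hysteresis

The patrolling vehicle of Section 3 satisfies our assumptions for every threshold and in every dimension.

**Proposition 1.** *For every $n\ge1$ and $r\in(0,1)$, system (1) satisfies Assumptions 1–3. For all sufficiently small $\varepsilon$, the measure $\mu_\varepsilon$ has exactly one positive Lyapunov exponent, and*
$$\Sigma_\varepsilon^2=\left(\frac{2(1-r)\sin^2(2r)}{9\sqrt\pi\,(1+r)^2}+o(1)\right)\varepsilon^3 .$$
□

### 5.2 A Dead-Beat Reset

Strong stability of the average does not limit the chaos to one direction. Consider the planar system with $h=x_1$ and
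$$\dot x_1=1-\frac{2\pi}\varepsilon\sin2\pi\tau,\qquad \dot x_2=x_2+\frac{2\pi}\varepsilon\cos2\pi\tau,\qquad x^+=(-1-x_2,\,0).\tag{5}$$
Its average has a cycle through the origin, and the average return map is constant near that point.

**Proposition 2.** *System (5) satisfies Assumptions 1–3. As $\varepsilon\to0$,*
$$\chi_0=\tfrac12\log\frac{\mathrm e}{2\varepsilon}+o(1),\qquad \chi_1\to1,\qquad \frac{\Sigma_\varepsilon^2}{\varepsilon^3}\to\frac{(\mathrm e-1)^2}9 .$$
□

## 6 Analysis and Proofs

Throughout this section, $\kappa=\sqrt\varepsilon$.

### 6.1 Proof of Theorem 1

We first reduce (2) exactly to a discrete-time system.

**Lemma 1.** *Suppose that Assumptions 1, 2 and 3(a) hold. For every sufficiently small $\varsigma>0$ there are $\mathcal U$ and $\varepsilon^*\le\varsigma^2$ with the following property. For $\varepsilon<\varepsilon^*$, every solution from $\mathcal U$ is complete, and its jump data $(x_j^-,\tau_j \bmod 1)$ have smooth coordinates $(\eta_j,s_j)\in\mathbb R^d\times[0,1)$ in which*
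$$\begin{pmatrix}\eta_{j+1}\\ \sigma_j\end{pmatrix}=\begin{pmatrix}M_j&\beta_j\\ \ell_j&\alpha_j\end{pmatrix}\begin{pmatrix}\eta_j\\ s_j\end{pmatrix}+R_j(\eta_j,s_j),\qquad \sigma_j=\kappa\big(k_j-\theta_j-s_{j+1}^2\big).\tag{6}$$
*Here $\theta_j=T_j^\varepsilon/\varepsilon^2$. The maps $R_j$ are defined on $\mathbb R^{d+1}$, are $q$-periodic in $j$, and satisfy*
$$R_j(0)=0,\qquad |\partial R_j|+|\partial^2R_j|\le\varsigma .$$
*On each bounded subset of $\mathbb R^d\times[0,1]$ we have $\partial R_j=O(\kappa)$. If $x(0,0)$ has a density, so does $(\eta_1,s_1)$.* □

The last equation in (6) determines both $k_j\in\mathbb Z$ and $s_{j+1}\in[0,1)$ from $\sigma_j$.

**Proof.** *Step 1: Averaging the flows.* The higher-order averaging lemma [18, Sec. 2.9] gives, on a bounded neighborhood of the cycle, a smooth change of variables $x=X+\varepsilon U(X,\tau,\varepsilon)$ under which
$$\dot X=\bar f(X)+\varepsilon f_1(X,\varepsilon)+\varepsilon^{20}f_2(X,t/\varepsilon^2,\varepsilon).$$
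The maps $f_1,f_2$ are smooth, $U$ and $f_2$ are 1-periodic in the phase, and $U(\cdot,\cdot,0)=u$. The right-hand side is $\varepsilon^2$-periodic in $t$ and is $O(\varepsilon)$-close to $\bar f$ with nine derivatives in $(X,t)$. Accordingly, the $O$-estimates in Steps 1–3 hold together with the derivatives needed below.

We label a trajectory $X(\cdot)$ by the point $Y$ and the time $S$ at which it crosses $D$. By transversality, the trajectory through $(X,t)$ has label
$$(Y,S)=(\Pi(X),\,t+T(X))+O(\varepsilon).\tag{7}$$
In particular, $x(0,0)\mapsto(Y,S)$ is a diffeomorphism near $x^\circ$, with uniform bounds on it and on its inverse.

*Step 2: Locating the first contact.* Freeze a phase $\varphi$ and consider the function
$$t\mapsto h\big(X(t)+\varepsilon U(X(t),\varphi,\varepsilon)\big).$$
It is negative until $t$ enters a fixed neighborhood of $S$, where it is strictly increasing. Write its zero as $t=S-\varepsilon A(Y,S,\varphi)$. Dividing the equation for this zero by $\varepsilon$ and using the implicit function theorem gives $A=a(Y,\varphi)+O(\varepsilon)$.

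Define $\Theta(Y,\varphi)$ by $\Theta=\varepsilon^2\varphi+\varepsilon A(Y,\Theta,\varphi)$. At time $t=\varepsilon^2\varphi$, the true value of $h$ has the sign of $\Theta(Y,\varphi)-S$. Moreover,
$$\Theta(Y,\varphi+1)=\Theta(Y,\varphi)+\varepsilon^2,$$
and $\varepsilon^{-1}\Theta=a+O(\varepsilon)$ on the window $|\varphi-\tau_j^*|\le\frac12$.

By Assumption 3(a), for $Y$ near $y_j$ the function $\Theta(Y,\cdot)$ has a unique maximizer $\varphi_*(Y)$ in this window. It is nondegenerate, and the maximum value is $S_*(Y)=O(\varepsilon)$. The Morse lemma with parameters gives a uniformly smooth function $\Xi$ such that, for small $w$,
$$\Theta\big(Y,\varphi_*(Y)-\Xi(Y,w)\big)=S_*(Y)-\varepsilon w^2,\qquad \Xi(Y,0)=0 .$$
Here $\varphi_*(y_j)=\tau_j^*+O(\varepsilon)$ and $\partial_w\Xi(y_j,0)=\nu_j+O(\varepsilon)$.

Write
$$\hat S:=S-S_*(Y)=\varepsilon^2(N-s^2),\qquad N\in\mathbb Z,\quad s\in[0,1).$$
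The $N$th translate of the window is the first one in which $\Theta$ reaches $S$. Hence the jump occurs at
$$\tau_j=N+\varphi_*(Y)-\Xi(Y,\kappa s).\tag{8}$$
In particular, $N=N_j$ and $|t_j-\hat S|\le c\varepsilon^2$.

*Step 3: Passing through the jump.* Regard $(Y,S,\varphi)$ as independent variables. The contact time is $S-\varepsilon a(Y,\varphi)+O(\varepsilon^2)$. The state before the jump and the transformed state after it are
$$\begin{aligned}x^-&=Y+\varepsilon(u-a\bar f)(Y,\varphi)+O(\varepsilon^2),\\ X^+&=g(Y)+\varepsilon\big[\partial g(Y)(u-a\bar f)(Y,\varphi)-u(g(Y),\varphi)\big]+O(\varepsilon^2).\end{aligned}$$
Substitute $\varphi=\varphi_*(Y)-\Xi(Y,w)$. Since $\partial_\tau a(y_j,\tau_j^*)=0$ and $\partial_\tau u=\phi_1$, definition (3) gives
$$|\partial_wX^+-\varepsilon b_j|\le c\varepsilon\big(|Y-y_j|+|w|+\varepsilon\big).\tag{9}$$
The $w$-derivative of the contact time is also bounded by the right-hand side of (9).

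By (7), the next label has the form $(Y^+,\hat S^+-\hat S)=E_j(Y,\hat S,w)$. The map $E_j$ is $\varepsilon^2$-periodic in $\hat S$ and satisfies
$$E_j=(\Pi\circ g,\,T\circ g)(Y)+O(\varepsilon),\qquad |\partial_wE_j-\varepsilon(\beta_j,\alpha_j)|\le c\varepsilon\big(|Y-y_j|+|w|+\varepsilon\big).\tag{10}$$
For a true jump, $\hat S=-\varepsilon w^2$ modulo $\varepsilon^2$. With this substitution, $(Y,w)\mapsto(x^-,\varphi)$ is a diffeomorphism near $(y_j,0)$.

*Step 4: Rescaling.* Since $M_q\cdots M_1$ is Schur, the implicit function theorem gives periodic sequences $y_j^\varepsilon=y_j+O(\varepsilon)$ and $T_j^\varepsilon=T(g(y_j))+O(\varepsilon)$ with
$$E_j(y_j^\varepsilon,0,0)=(y^\varepsilon_{j+1},T_j^\varepsilon).$$
Put $Y=y_j^\varepsilon+\kappa^3\eta$ and
$$(\eta^+,\sigma)=\kappa^{-3}\big[E_j(Y,-\varepsilon^2s^2,\kappa s)-(y^\varepsilon_{j+1},T_j^\varepsilon)\big]-(0,\kappa s^2).$$
The identity $\hat S^+-\hat S=\varepsilon^2(k_j-s_{j+1}^2+s_j^2)$ now gives (6). By (10), the remainder vanishes at $0$ and satisfies
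$$|\partial R_j|\le c(\kappa+\kappa^3|\eta|),\qquad |\partial^2R_j|\le c\kappa$$
on $\{\kappa^3|\eta|\le2\delta_0,\ |s|\le2\}$, for small $\delta_0$.

To extend $R_j$, compose it with a smooth map of $\mathbb R^{d+1}$ into this set that has uniformly bounded first and second derivatives and is the identity on $\{\kappa^3|\eta|\le\delta_0,\ |s|\le1\}$. The stated bounds hold once $\delta_0$ and $\varepsilon$ are small.

Finally, choose periodic norms in which every $M_j$ is a contraction. For small $\varsigma$, the extended system satisfies
$$\|\eta_{j+1}\|\le\lambda\|\eta_j\|+c\tag{11}$$
for some $\lambda<1$. If $\mathcal U$ is small, solutions therefore remain in the region where the extension agrees with the true system. The claim about densities follows from Step 1. ∎

By (11), there is a bounded forward-invariant set $B_0\subset\mathbb R^d\times[0,1]$ that absorbs all bounded sets. We also fix a bounded forward-invariant set $B_1$ containing all points of $\mathbb R^d\times[0,1]$ within distance one of $B_0$. Both sets may depend on $j$ modulo $q$, but not on $\varepsilon$ or $\varsigma$.

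**Proof of Theorem 1.** On $B_0$ we have $R_j=O(\kappa)$ and $Y=y_j+O(\varepsilon)$. Since (4) is stable, $\eta_j-\bar\eta_j=O(\kappa)$ for large $j$. Part (a) follows from (6), (8), and $t_{j+1}-t_j=\varepsilon^2k_j+O(\varepsilon^2)$.

For (b), the state $x(t^\circ,1)$ is a uniformly Lipschitz function of $(X^+,t_1)$, and it is uniformly bi-Lipschitz in $X^+$. Replacing $w$ by $0$ and $t_1$ by $\hat S$ gives a uniformly Lipschitz approximation. By (9), its error is $O(\varepsilon^{3/2})$.

Conversely, take two initial states whose labels have $Y=y_1$, the same $N$, and $s=\frac14$ and $s=\frac34$, respectively. These states are $O(\varepsilon^2)$ apart, and so are their first jump times. By (9), the two solutions are at least $\varepsilon^{3/2}/c$ apart at time $t^\circ$. The values of a uniformly Lipschitz approximation differ only by $O(\varepsilon^2)$, which proves the lower bound. ∎

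### 6.2 Exponential Loss of Memory

From now on, Assumption 3 holds in full. We study (6) on all of $\mathbb R^d\times[0,1)$ and omit the periodic index where possible. The constants $c$ do not depend on $\varsigma$. We call $k_j$ the *symbol* of step $j$.

Split $\eta=(\eta^u,v)$ according to the unstable and stable subspaces of the periodic sequence $Z_j$. Choose norms in which the blocks satisfy $|Z_u^{-1}|,|Z_s|\le\lambda_0$, with $0<\lambda_0<1$. On products we use maximum norms. After multiplying the norms on $\eta$ by a constant, we also have $|\ell\eta/\alpha|\le\lambda_0|\eta|$. We increase $\lambda$ in (11), if necessary, so that $\lambda_0<\lambda<1$.

Write $\xi=(\eta^u,s)$. If $R=0$, the first equation in (6) is equivalent to
$$v^+=Z_sv+\beta^s\sigma/\alpha,\qquad \eta^u=Z_u^{-1}\big(\eta^{u+}-\beta^u\sigma/\alpha\big),\qquad s=(\sigma-\ell\eta)/\alpha.\tag{12}$$
For small $\varsigma$, the contraction principle likewise solves (6) globally for $(v^+,\xi)$ in terms of $(v,\eta^{u+},\sigma)$. The first and second derivatives of the solution differ from those of (12) by $O(\varsigma)$.

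Now substitute $\sigma=\kappa(k-\theta-(s^+)^2)$, extending $s\mapsto s^2$ from $[0,1]$ to $\mathbb R$ with bounded derivatives. For each symbol $k$ we obtain a map $\Psi_k:(v,\xi^+)\mapsto(v^+,\xi)$ with
$$|\partial\Psi_k|\le\lambda_0+c\varsigma,\qquad |\partial v^+/\partial\xi^+|\le c\varsigma,\qquad |\partial^2\Psi_k|\le c\varsigma.\tag{13}$$

We use the following terminology.

- A globally defined $C^2$ graph $v=\Gamma(\xi)$ is *admissible* if $|\partial\Gamma|,|\partial^2\Gamma|\le\sqrt\varsigma$. Two graphs are *$\delta$-close* on a set if their values and their first derivatives differ there by at most $\delta$.
- Let $\rho(\xi)$ be a signed, compactly supported function of bounded variation that vanishes for $s\notin[0,1]$. We set $\operatorname{Var}\rho=\|\partial_{\eta^u}\rho\|_1+\|\partial_s\rho\|_1$, where derivatives are understood as measures. Note that $\|\rho\|_1\le\operatorname{Var}\rho$. The lift of $\rho\,d\xi$ to the graph $\Gamma$ is denoted by $[\Gamma,\rho]$.
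- A *family* is a finite sum $\mu=\sum_i[\Gamma_i,\rho_i]$ with admissible graphs. For the given representation, we set $V(\mu)=\sum_i\operatorname{Var}\rho_i$ and $I(\mu)=\sum_i\|\rho_i\|_1$.

Let $\mathcal L$ be the push-forward of measures by one step of (6), and define
$$\mathcal Q\psi(\eta,s)=\int_0^1\psi(M\eta+\beta s,s')\,2s'\,ds'.$$

**Lemma 2.** *For small $\varsigma$ and $\varepsilon$, we have $\mathcal L[\Gamma,\rho]=\sum_k[\Gamma_k,\rho_k]$ for every admissible $\Gamma$, where the $k$th term is the image of the part with symbol $k$. Moreover:*

*(a) The graphs $\Gamma_k$ are admissible, $\sum_k\|\rho_k\|_1=\|\rho\|_1$, and*
$$\sum_k\operatorname{Var}\rho_k\le\lambda\operatorname{Var}\rho+4\|\rho\|_1 .$$

*(b) Let $\Gamma'$ be admissible and $\delta$-close to $\Gamma$ on $\operatorname{supp}\rho$, and write $\mathcal L[\Gamma',\rho]=\sum_k[\Gamma_k',\rho_k']$. Then $\Gamma_k'$ is $\lambda\delta$-close to $\Gamma_k$ on $\operatorname{supp}\rho_k$, and*
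$$\sum_k\|\rho_k-\rho_k'\|_1\le c\,\delta\operatorname{Var}\rho .$$

*(c) For every family $\mu$ supported in $B_1$,*
$$\Big|\int\psi\,d\mathcal L\mu-\int\mathcal Q\psi\,d\mu\Big|\le c\kappa\,\|\psi\|_{\rm Lip}V(\mu).$$
□

**Proof.** *Step 1: Graphs.* Write $\Psi_k=(\Psi_k^v,\Psi_k^\xi)$. The equation $\xi=\Psi_k^\xi(\Gamma(\xi),\xi^+)$ has a unique solution $\xi=H(\xi^+)$. By (13), it satisfies $|\partial H|\le\lambda_0+c\varsigma$ and $|\partial^2H|\le c\sqrt\varsigma$. The image graph is
$$\Gamma_k(\xi^+)=\Psi_k^v\big(\Gamma(H(\xi^+)),\xi^+\big).$$
By the chain rule and (13), its first and second derivatives are at most $\lambda_0\sqrt\varsigma+c\varsigma\le\sqrt\varsigma$.

Let $H'$ be the corresponding map for $\Gamma'$, and let $\xi^+\in\operatorname{supp}\rho_k$, so that $H(\xi^+)\in\operatorname{supp}\rho$. Subtracting the equations for $H$ and $H'$, and then their derivatives, gives $|H-H'|+|\partial H-\partial H'|\le c\delta$ at $\xi^+$. Since $\Gamma'$ is admissible, $\Gamma\circ H$ and $\Gamma'\circ H'$ are $(1+c\sqrt\varsigma)\delta$-close at $\xi^+$. By (13), $\Gamma_k$ and $\Gamma_k'$ are $(\lambda_0+c\sqrt\varsigma)\delta$-close there.

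*Step 2: Densities.* Along $\Gamma$, the map $\Phi_\Gamma:\xi\mapsto(\eta^{u+},\sigma)$ is a uniformly bi-Lipschitz diffeomorphism. By (12), the $\eta^{u+}$-derivative of its inverse has norm at most $\lambda_0+c\sqrt\varsigma$, and the second derivatives of its inverse are $O(\sqrt\varsigma)$. Hence the density $\tilde\rho$ obtained by pushing $\rho$ forward by $\Phi_\Gamma$ satisfies
$$\|\partial_{\eta^{u+}}\tilde\rho\|_1\le(\lambda_0+c\sqrt\varsigma)\operatorname{Var}\rho,\qquad \|\partial_\sigma\tilde\rho\|_1\le c\operatorname{Var}\rho.\tag{14}$$
The new densities are
$$\rho_k(\eta^u,s)=2\kappa s\,\mathbf 1_{[0,1]}(s)\,\tilde\rho\big(\eta^u,\kappa(k-\theta-s^2)\big).$$
Summed over $k$, their $L^1$ norms and their $\eta^u$-variations equal those of $\tilde\rho$.

Fix $\eta^u$, and let $W_k$ be the $\sigma$-interval of length $\kappa$ with symbol $k$. The $s$-variation of $\rho_k$ is at most
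$$2\kappa\operatorname{Var}_{W_k}\tilde\rho+4\kappa\sup_{W_k}|\tilde\rho|\le6\kappa\operatorname{Var}_{W_k}\tilde\rho+4\int_{W_k}|\tilde\rho|\,d\sigma .$$
Summing over $k$, integrating over $\eta^u$, and using (14) proves (a).

For (b), consider the admissible graphs $\Gamma_t=(1-t)\Gamma+t\Gamma'$. Their densities satisfy
$$\partial_t\tilde\rho_t=-\operatorname{div}(F_t\tilde\rho_t),\qquad F_t=(\partial_t\Phi_{\Gamma_t})\circ\Phi_{\Gamma_t}^{-1}.$$
On $\operatorname{supp}\tilde\rho_t$ we have $|F_t|+|\partial F_t|\le c\delta$. Integrating in $t$ and using (14) gives
$$\sum_k\|\rho_k-\rho_k'\|_1=\|\tilde\rho_0-\tilde\rho_1\|_1\le c\delta\operatorname{Var}\rho .$$

*Step 3: Equidistribution.* Along $\Gamma$, the vector $\eta^+$ is a uniformly Lipschitz function of $(\eta^{u+},\sigma)$. On each $W_k$, freeze its dependence on $\sigma$ and replace $\tilde\rho$ by its mean in $\sigma$. By (14), this changes the integral of a Lipschitz function $\psi(\eta^+,s^+)$ by at most $c\kappa\|\psi\|_{\rm Lip}\operatorname{Var}\rho$.

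If $\sigma$ is uniform on $W_k$, then $s^+$ has density $2s$. Up to an error of the same size, we may therefore replace $\psi(\eta^+,s^+)$ by $\int_0^1\psi(\eta^+,s')\,2s'\,ds'$. Since $\eta^+=M\eta+\beta s+O(\kappa)$ on $B_1$, part (c) follows. ∎

Iterating part (a) gives
$$V(\mathcal L^m\mu)\le\lambda^mV(\mu)+cI(\mu).\tag{15}$$
Since (4) is stable, the Lipschitz constant of $\mathcal Q^m\psi$ is at most $c\lambda^m\|\psi\|_{\rm Lip}$. Hence, if $\mu$ is supported in $B_1$ and has total mass zero, part (c) gives
$$\Big|\int\psi\,d\mathcal L^m\mu\Big|\le c(\lambda^m+m\kappa)\|\psi\|_{\rm Lip}V(\mu).\tag{16}$$

The next lemma gives decay with no residual error at fixed $\varepsilon$. Let $|\mu|_*$ be the supremum of $|\mu(A)|$ over all events $A$ determined by the symbol sequence of the forward orbit. Then $|\mathcal L\mu|_*\le|\mu|_*\le I(\mu)$.

**Lemma 3.** *There are $c>0$ and $\vartheta\in(0,1)$ such that, for all sufficiently small $\varsigma$ and $\varepsilon$, every family $\mu$ supported in $B_1$ with total mass zero satisfies*
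$$|\mathcal L^m\mu|_*\le c\,\vartheta^mV(\mu),\qquad m\ge0 .$$
□

**Proof.** Let $\Delta_m$ be the supremum of $|\mathcal L^m\mu|_*$ over such families with $V(\mu)\le1$ and over the $q$ starting indices. Then $\Delta_m\le1$. Put $\Delta_m=1$ for $m<0$.

A *pair of width $\delta$* is a difference $[\Gamma,\rho]-[\Gamma',\rho]$ whose graphs are admissible and $\delta$-close on $\operatorname{supp}\rho$. Its variation is $\operatorname{Var}\rho$, and its total mass is zero.

*Step 1: Matching most of the mass.* Let $\delta=\lambda^l\le\frac12$, where the integer $l$ is chosen in Step 3. We claim that, for $m_0$ large and then $\varsigma$ small, every $\mu$ as above satisfies
$$\mathcal L^{m_0}\mu=P_0+e_0.\tag{17}$$
Here $P_0$ is a sum of pairs of width $2\delta$ with total variation at most $c$. The family $e_0$ has mass zero, is supported in $B_1$, and satisfies $V(e_0)\le c$ and $I(e_0)\le c\delta$. The constant $c$ does not depend on $l$ or $m_0$.

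For large $m_0$, the family $\mathcal L^{m_0}\mu=\sum_i[\Gamma_i,\rho_i]$ is supported in $B_0$ and has $V\le c$. On $\operatorname{supp}\rho_i$, the graph $\Gamma_i$ is $c\sqrt\varsigma$-close to a constant $v_i$. Take a finite Lipschitz partition of unity $\{\omega_a\}$ on a bounded neighborhood of the range of $v$, subordinate to balls of radius $\delta$ with centers $v^a$. Set
$$\rho^a=\sum_i\omega_a(v_i)\rho_i,\qquad e_0=\sum_a[v^a,\rho^a],\qquad P_0=\sum_{i,a}\omega_a(v_i)\big([\Gamma_i,\rho_i]-[v^a,\rho_i]\big).$$
For small $\varsigma$, every assertion is immediate except the bound on $I(e_0)$.

Let $K_\delta$ be an even mollifier of radius $\delta$, and put $\psi_a=K_\delta*\operatorname{sign}(K_\delta*\rho^a)$. Then
$$\|\rho^a\|_1\le\delta\operatorname{Var}\rho^a+\int\psi_a\rho^a\,d\xi .$$
The function $\psi=\sum_a\omega_a(v)\psi_a(\xi)$ has Lipschitz norm bounded by a constant $c_\delta$ depending on $\delta$. The sum $\sum_a\int\psi_a\rho^a\,d\xi$ differs from $\int\psi\,d\mathcal L^{m_0}\mu$ by at most $c\,c_\delta\sqrt\varsigma$. By (16),
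$$I(e_0)\le c\delta+c\,c_\delta\big(\lambda^{m_0}+m_0\kappa+\sqrt\varsigma\big).$$
Since $\kappa\le\varsigma$, this proves (17).

*Step 2: Following the pairs.* For a single pair,
$$\mathcal L\big([\Gamma,\rho]-[\Gamma',\rho]\big)=\sum_k\big([\Gamma_k,\rho_k]-[\Gamma_k',\rho_k]\big)+\sum_k[\Gamma_k',\rho_k-\rho_k'].\tag{18}$$
Applying (18) repeatedly gives $\mathcal LP_{i-1}=P_i+e_i$. By Lemma 2 and (15), $P_i$ is a sum of pairs of width $2\lambda^{l+i}$ with total variation at most $c$. The family $e_i$ has mass zero and satisfies
$$I(e_i)\le c\lambda^{l+i},\qquad V(e_i)\le c .$$
The first member of each pair evolves under $\mathcal L$ and stays in $B_0$. The second stays within distance one of it. Hence $e_i$ is supported in $B_1$.

By (15), $V(\mathcal L^{l+i}e_i)\le c\lambda^{l+i}$. Therefore
$$|\mathcal L^me_i|_*\le c\lambda^{l+i}\Delta_{m-l-i},\qquad m\ge0.\tag{19}$$
For $m<l+i$, this bound follows directly from the bound on $I(e_i)$.

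Identity (18) holds symbol by symbol, and every pair has mass zero. Thus only the terms $e_i$ with $i>m$ contribute to the value of $P_m$ on an event determined by finitely many symbols. Such events generate all symbol events, so
$$|P_m|_*\le\sum_{i>m}I(e_i)\le c\lambda^{l+m}.\tag{20}$$

*Step 3: A renewal inequality.* We have $\mathcal L^{m_0+m}\mu=P_m+\sum_{i=0}^m\mathcal L^{m-i}e_i$. By (19) and (20),
$$\Delta_{m_0+m}\le c_1\sum_{i\ge0}\lambda^{l+i}\Delta_{m-l-2i},$$
where $c_1$ does not depend on $l$ or $m_0$. Choose $l$ so that $c_1\lambda^l/(1-\lambda)\le\frac12$, and then choose $m_0$ and $\varsigma$ as in Step 1. For $\vartheta<1$ close enough to one,
$$c_1\sum_{i\ge0}\lambda^{l+i}\vartheta^{-(m_0+l+2i)}\le1 .$$
The bound $\Delta_m\le\vartheta^{m-m_0}$ holds for $m\le m_0$. It follows for all $m$ by induction. ∎

### 6.3 Proof of Theorem 2

Fix $\varsigma$ as in Lemma 3, and let Lemma 1 provide $\mathcal U$.

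*Step 1: The symbol process.* Let $\mu$ be a probability family with nonnegative densities, at index $j=1$ and supported in $B_0$. Apply Lemma 3 to $\mu-\mathcal L^q\mu$. It shows that the laws of $(k_{qm+j})_{j\ge1}$ converge in total variation as $m\to\infty$. The limit $\mathbb P_\varepsilon$ is invariant under the shift by $q$. By the same lemma, it does not depend on $\mu$.

This convergence holds whenever $(\eta_1,s_1)$ has a density. Indeed, a smooth compactly supported density is an integral over $v$ of measures $[v,\rho_v]$ on constant graphs. After finitely many steps, each of them is a family supported in $B_0$. Dominated convergence handles the integral, and $L^1$ approximation handles general densities.

Let $A$ be an event determined by $k_1,\dots,k_i$. The measure $\mathcal L^i(\mathbf 1_A\mu)$ consists of some of the terms of $\mathcal L^i\mu$, so it has $V\le cV(\mu)$. Applying Lemma 3 to
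$$\mathcal L^i(\mathbf 1_A\mu)-\mu(A)\,\mathcal L^i\mu$$
gives strong mixing at rate $c\vartheta^m$ for a fixed choice of $\mu$. This bound passes to $\mathbb P_\varepsilon$, which is therefore ergodic under the shift by $q$.

*Step 2: The invariant measure.* Let $\mu_\varepsilon$ be a weak limit point of the Cesàro averages of $\mathcal L^{qm}\mu$. By (14) and (15), the variables $s$ and $\sigma$ have densities bounded by $c$ at every step. The discontinuities of (6) lie in $\{\sigma\in\kappa(\mathbb Z-\theta)\}$, so they are null for $\mu_\varepsilon$ and its images. It follows that $\mu_\varepsilon$ is invariant and has symbol law $\mathbb P_\varepsilon$.

Consider two orbits in $B_1$, marked with and without primes, that have the same symbols $k_{j-m},\dots,k_{j+m}$. Put
$$D_i=\max\{|v_{i+1}-v'_{i+1}|,\ |\xi_i-\xi_i'|\}.$$
By (13), $D_i\le\lambda\max\{D_{i-1},D_{i+1}\}$ in the interior of this range. The two states at step $j$ therefore differ by at most $c\lambda^m$. Consequently, every continuous function of the state is uniformly approximated along orbits by functions of finitely many symbols.

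By ergodicity of $\mathbb P_\varepsilon$, all symbol blocks almost surely have their expected frequencies. This event is shift invariant, so by Step 1 it also has probability one under every initial density. On this event, the time average of each continuous function converges to a constant that does not depend on the orbit. This proves that $\mu_\varepsilon$ is ergodic, and it proves (a).

*Step 3: The limit $\varepsilon\to0$.* Multiplying a family by a Lipschitz function $\psi$ multiplies $V$ by at most $c\|\psi\|_{\rm Lip}$. We can therefore apply Lemma 2(c) repeatedly to a product of Lipschitz functions of finitely many consecutive states.

After $qm$ preliminary steps, the expectation of such a product is within $O(\lambda^m+m\kappa)$ of its value for the periodically stationary solution of (4) with independent inputs of density $2s$. This estimate is uniform over the initial families $\mathcal L^{qi}\mu$, $i\ge0$, so it holds under $\mu_\varepsilon$. Let $\varepsilon\to0$ and then $m\to\infty$. The process $(\eta_j,s_j)$ converges in law to that solution of (4), which completes (b).

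*Step 4: Lyapunov exponents.* On $B_0$, tangent vectors satisfy
$$\begin{pmatrix}d\eta^+\\ -2\kappa s^+\,ds^+\end{pmatrix}=\left[\begin{pmatrix}M&\beta\\ \ell&\alpha\end{pmatrix}+O(\kappa)\right]\begin{pmatrix}d\eta\\ ds\end{pmatrix}.$$
Since $s$ has a bounded density, $\log s$ is integrable and Oseledets' theorem applies.

The preimage of a hyperplane $\{ds^+=w^+d\eta^+\}$ with $|w^+|\le1$ is a hyperplane $\{ds=w\,d\eta\}$ with $w=-\ell/\alpha+O(\kappa)$. The map $w^+\mapsto w$ is a contraction of the unit ball. Hence there is an invariant field of such hyperplanes along almost every orbit, and the derivative is block triangular with respect to it.

On the one-dimensional quotient, the multiplier has modulus $(|\alpha|+O(\kappa))/(2\kappa s^+)$. By Step 3 and the uniform bound on the densities,
$$-\int\log s_j\,d\mu_\varepsilon\to-\int_0^12s\log s\,ds=\tfrac12 .$$
Summing over one cycle gives the formula for $\chi_0$.

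On the hyperplanes, $d\eta^+=(Z_j+O(\kappa))\,d\eta$. Let $\varrho>0$ differ from every $|\zeta_i|$. The matrix $Z/\varrho$ is hyperbolic, and its cone conditions persist under small time-varying perturbations. For small $\varepsilon$, the number of exponents above $\log\varrho$ on the hyperplanes therefore equals the number of zeros with $|\zeta_i|>\varrho$. This proves (c). ∎

### 6.4 Proof of Theorem 3

Define
$$X_i=\sum_{j=qi+1}^{qi+q}\kappa(k_j-\theta_j).$$
By (8),
$$t_{qm+1}-t_1=m\sum_{j=1}^qT_j^\varepsilon+\varepsilon^{3/2}\sum_{i=0}^{m-1}X_i+O(\varepsilon^2),\tag{21}$$
where the error is uniform in $m$.

Under $\mu_\varepsilon$, equation (6) gives $\kappa(k_j-\theta_j)=\ell_j\eta_j+\alpha_js_j+O(\kappa)$. The stationary sequence $(X_i)$ is thus bounded uniformly in $\varepsilon$. By Theorem 2(b), $|\mathrm{Cov}(X_0,X_i)|\le c\vartheta^{|i|}$. By Step 3 of the previous proof, each covariance converges to the corresponding covariance for (4). Hence $\sum_i\mathrm{Cov}(X_0,X_i)$ converges to the asymptotic variance per cycle of $\sum_j\bar\sigma_j$.

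The definitions of $p_j$ and $\gamma_j$ give
$$\bar\sigma_j=\gamma_js_j+p_j\bar\eta_j-p_{j+1}\bar\eta_{j+1}.$$
The last two terms telescope, and the density $2s$ has variance $\frac1{18}$. The limiting variance is therefore $\frac1{18}\sum_{j=1}^q\gamma_j^2$.

Suppose that all $\gamma_j$ vanish. Then $p_{j+1}\beta_j=-\alpha_j\ne0$, so $p_{j+1}\neq0$ and
$$p_{j+1}Z_j=p_{j+1}M_j+\ell_j=p_j .$$
It follows that $p_1Z=p_1$, which contradicts Assumption 3(c). The limiting variance is therefore positive.

Set
$$\Sigma_\varepsilon^2=\varepsilon^3\sum_{i\in\mathbb Z}\mathrm{Cov}(X_0,X_i),\qquad T_\varepsilon=\sum_{j=1}^qT_j^\varepsilon+\varepsilon^{3/2}\,\mathbb EX_0 .$$
The theorem quoted in Section 2.2, together with (21), gives the Brownian limit under $\mathbb P_\varepsilon$. For an arbitrary initial density, discarding sufficiently many initial cycles makes the symbol law arbitrarily close to $\mathbb P_\varepsilon$ in total variation. A fixed number of cycles does not affect the scaling limit, so the same limit holds. ∎

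### 6.5 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We have $u_i=(\pi i)^{-1/2}\sin(2\pi i\tau+J_z)$, which gives $\bar f=-\nabla J_z$. The cycle has $q=2$, with jumps at $x=zre_1$. The flight time depends only on $x_1$. Hence $\ell_j=0$, $p_j=0$, and $M_j=\frac{1-r}{1+r}\mathrm{Id}$.

At a jump from mode $z$,
$$a=\frac{z\sin(2\pi\tau+J_z)}{\sqrt\pi\,(1-r)} .$$
This function has a unique nondegenerate maximum, at $2\pi\tau+J_z=z\pi/2$, and $\nu_j^2=(1-r)/(2\pi^{3/2})$.

At this phase, the first component of $\phi_1$ is zero before the switch. Since $J_{-z}-J_z=2r$, it equals $-z\sqrt{4\pi}\sin2r$ after the switch. In the new mode, $\partial_{x_1}T=z/(1+r)$. Therefore
$$\gamma_j^2=\alpha_j^2=\frac{2(1-r)\sin^2(2r)}{\sqrt\pi\,(1+r)^2}>0 .$$
Moreover, $Z_j=M_j$ is a contraction. Theorems 2 and 3 give the result. ∎

**Proof of Proposition 2.** Here $q=1$, $y_1=0$, $\bar f=(1,x_2)$, $T=-x_1$, and $\Pi=(0,x_2\mathrm e^{-x_1})$. Thus $M=0$ and $\ell=1$. Since $a=\cos2\pi\tau$, we have $\tau^*=0$ and $b=\sqrt2\,(1,1)$. It follows that
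$$\alpha=-\sqrt2,\qquad \beta=\sqrt2\,\mathrm e,\qquad Z=\mathrm e,\qquad \gamma=\sqrt2\,(\mathrm e-1).$$
Theorems 2 and 3 give the result. ∎

## 7 Conclusions

For smooth Lie-bracket systems with one fast phase, an exponentially stable average cycle with transversal state-triggered jumps generically gives rise to chaos at all sufficiently high frequencies. One linear system describes the leading-order behavior. Its poles confine the solutions, its zeros determine the transverse Lyapunov exponents, and its cumulative gains determine the diffusion of the jump times.

The results are local near the cycle. Theorems 2 and 3 do not cover zeros on the unit circle, and none of the results covers the set-valued data or the second fast phase allowed in [1]. Formula (3) also suggests a design rule: matching the oscillatory vector fields across each jump removes the term of order $\varepsilon^{3/2}$. The long-term dynamics in that case remain open.
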